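\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\uemu}{u_{\eta,\mu}}
\newcommand{\Lemu}{\LL_{\eta,\mu}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title[Sharp Thresholds for Relaxed Mixed Effects Models]{Sharp Coupling and Barrier Thresholds for Feature Selection in Mixed Effects Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The MSR3 method selects features in linear mixed-effects (LME) models by applying proximal gradient descent to an optimal value function $\uemu$, where $\eta$ is a coupling parameter and $\mu$ is a log-barrier parameter. Its analysis, due to Aravkin, Burke, Sholokhov and Zheng, assumes that $\eta$ exceeds a constant $\bar\eta$, while far smaller values are used in practice. We determine how far this assumption can be weakened. For a model with $m$ groups, $\uemu$ can be evaluated in polynomial time when
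$(\eta/\bar\eta)^{1/3}+(2\mu/m)^{1/3}\ge1$.
For all other fixed values of the two ratios, evaluation is NP-hard when the numbers of effects are part of the input, and we find the exact threshold for its additive approximation. For responses drawn from the model, with $m$ at least the square of the number of parameters, the boundary moves to a second explicit curve, which meets $\mu=0$ at $\eta=\bar\eta/27$. Above this curve the subproblem is strongly convex with probability tending to one. Below it, the subproblem remains hard for worst-case designs unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Finally, the relaxed $\ell_1$ selection problem is convex when $\mu\ge m/2$ and is NP-hard for each fixed $\mu<m/2$, whatever the coupling.
\end{abstract}

\section{Introduction}

Linear mixed-effects (LME) models describe grouped data through effects shared by all groups and effects that vary between them. Selecting features in these models is a nonconvex problem, because the likelihood contains log-determinants of the group covariances. The MSR3 method of \cite{Practice}, which extends the SR3 method of \cite{SR3}, separates the likelihood from the sparsity regularizer. It introduces a second copy of the parameters, couples the two copies by a quadratic of weight $\eta$, and keeps the variances positive by a log-barrier of weight $\mu$. Minimizing over the first copy gives an optimal value function $\uemu$, to which proximal gradient descent (PGD) is applied.

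Aravkin, Burke, Sholokhov and Zheng \cite{ABSZ} prove that $\uemu$ is smooth and analyze the convergence of PGD, provided that $\eta$ exceeds an explicit constant $\bar\eta$. They regard this constant as very pessimistic \cite[Section 7]{ABSZ}. In their experiments $\bar\eta$ is of order $10^6$, yet they take $\eta\in[1,10]$ and modify the Hessian to keep the Newton steps well defined. This raises the question of how small $\eta$ can be before $\uemu$ ceases to be computable by any efficient method.

The answer depends on the barrier. Suppose that there are $m$ groups, $p$ fixed effects and $q$ random effects, and fix the ratios $a=\eta/\bar\eta$ and $b=2\mu/m$. We show that $\uemu$ can be evaluated in polynomial time if
\begin{equation}\label{eq:curve}
a^{1/3}+b^{1/3}\ge1,
\end{equation}
and that evaluation is NP-hard otherwise, with $p$ and $q$ part of the input. We also find the exact cost of violating \eqref{eq:curve}. Let $g_0$ be the largest distance between the function
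\[
t\mapsto\ln(1+t)-b\ln t+\tfrac a2t^2
\]
and its convex envelope. One convex program locates $\uemu$ in an interval of length arbitrarily close to $mq\,g_0/2$, and achieving any smaller constant than $g_0$ is NP-hard. The lower bound holds at the origin, with identity matrices as random-effects designs and error covariances.

These instances have adversarial responses, so we also study responses drawn from the model. When $m\ge(p+q)^2$ and $m\to\infty$, the constant $\bar\eta$ is indeed pessimistic, but at $\mu=0$ only by a factor of $27$. Below the corresponding curve, for suitable designs, no efficient method evaluates $\uemu$ even when it is told the true parameters, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Several earlier results bear on ours. The convexity condition in \cite[Lemma 3]{ABSZ} is the endpoint $a=1$ of \eqref{eq:curve}. The endpoint $b=1$ follows from the log-determinant convexity results of Seeger and Nickisch \cite{SN}. Zwiernik, Uhler and Richards \cite{ZUR} study regions on which a Gaussian likelihood is concave with high probability, and Gross, Drton and Petrovi\'c \cite{GDP} study the algebraic degree of variance component estimation. Measuring the error of a convex relaxation by the distance to the convex envelope goes back to Aubin and Ekeland \cite{AE}. Udell and Boyd \cite{UB} give a bound of this kind that is tight for the relaxation, whereas our lower bound applies to every polynomial-time algorithm. Chen et al.\ \cite{Chen} prove that regression with concave penalties is NP-hard to approximate within a sublinear additive error. Our reduction uses Smooth Label Cover \cite{Khot,GRSW}, and its linear constraints and decoding step are those of \cite{GRSW,BRS}. We know of no earlier lower bound for $\uemu$.

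The remainder is arranged as follows. Section \ref{sec:models} describes the model and its relaxation. Section \ref{sec:convex} establishes the region \eqref{eq:curve} and the approximation algorithm, and Section \ref{sec:hard} gives the matching lower bound. Responses drawn from the model are treated in Section \ref{sec:sampled}. Section \ref{sec:outer} shows that the relaxed $\ell_1$ selection problem has its own threshold at $\mu=m/2$, and Section \ref{sec:disc} discusses the scope of the results. Two longer proofs appear in the appendices.

\section{Models and Notation}\label{sec:models}

For $i=1,\dots,m$, group $i$ has designs $X_i\in\R^{n_i\times p}$ and $Z_i\in\R^{n_i\times q}$, and a known error covariance $\Lambda_i\succ0$. The LME model is
\begin{equation}\label{eq:model}
Y_i=X_i\beta+Z_iu_i+\varepsilon_i,\qquad u_i\sim\mathcal N(0,\Gamma),\qquad \varepsilon_i\sim\mathcal N(0,\Lambda_i),
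\end{equation}
where all $u_i$ and $\varepsilon_i$ are independent and $\Gamma=\Diag(\gamma)$ with $\gamma\in\R^q_+$. Set $x=(\beta,\gamma)$, $r_i=Y_i-X_i\beta$ and $\Omega_i=Z_i\Gamma Z_i^T+\Lambda_i$. The negative log-likelihood is
\[
\LL(x)=\frac12\sum_{i=1}^m\left(r_i^T\Omega_i^{-1}r_i+\ln\det\Omega_i\right).
\]
For $\mu>0$ let $\phi_\mu(\gamma)=-\mu\sum_j\ln(\gamma_j/\mu)$, and let $\phi_0$ be the convex indicator of $\R^q_+$. Given $\eta>0$ and $w=(\tilde\beta,\tilde\gamma)$, define
\begin{equation}\label{eq:u}
\Lemu(x,w)=\LL(x)+\phi_\mu(\gamma)+\frac\eta2\|x-w\|^2,\qquad \uemu(w)=\min_x\Lemu(x,w).
\end{equation}
The minimum is attained, since $\LL\ge\frac12\sum_i\ln\det\Lambda_i$ and $\phi_\mu(\gamma)\ge-\sum_j\gamma_j$. For a regularizer $R$, the relaxed variable selection problem of \cite{ABSZ} is
\begin{equation}\label{eq:outer}
\min_w\ \uemu(w)+R(w)\quad\text{s.t.}\quad\tilde\gamma\ge0.
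\end{equation}

Let $A_i=Z_i^T\Lambda_i^{-1}Z_i$, let $s>0$ satisfy $A_i\preceq sI$ for all $i$, and set
\[
\bar\eta=ms^2/2,\qquad a=\eta/\bar\eta,\qquad b=2\mu/m.
\]
The choice $s=\max_i\sigma_{\max}^2(Z_i)/\lambda_{\min}(\Lambda_i)$ gives the constant $\bar\eta$ of \cite{ABSZ}. Our upper bounds hold for every admissible $s$. Our lower bounds use $Z_i=\Lambda_i=I_q$ and $s=1$, which agrees with that choice.

In statements about complexity, $a>0$ and $b\ge0$ are fixed rationals. The input consists of the data, $s$ and $w$, all rational except for the sampled responses of Section \ref{sec:sampled}. An algorithm \emph{encloses} a number \emph{within} $\Delta$ if it returns an interval of length at most $\Delta$ containing that number.

For a function $f$ of one variable, let $\conv f$ be its convex envelope and let $\rho(f)$ be the supremum of $f-\conv f$ over the domain of $f$. Equivalently, $\rho(f)$ is the supremum of the heights of the graph of $f$ above its chords. For $\tau\in\{0,1\}$ define
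\begin{equation}\label{eq:h}
h_\tau(t)=\ln(1+t)+\frac{\tau}{1+t}-b\ln t+\frac a2t^2,\qquad g_\tau=\rho(h_\tau).
\end{equation}
The domain is $t>0$ if $b>0$ and $t\ge0$ if $b=0$. The index $\tau=0$ governs arbitrary responses, and $\tau=1$ governs responses drawn from the model.

The constant $g_\tau$ is finite, because adding the bounded function $\frac12(a^{-1/2}-t)_+^2$ makes $h_\tau$ convex. Computing $h_\tau''$ shows that $g_\tau>0$ if and only if $a<a_\tau(b)$, where
\begin{equation}\label{eq:atau}
a_\tau(b)=\sup_{t>0}\left\{\frac{1+t-2\tau}{(1+t)^3}-\frac b{t^2}\right\}\ge0.
\end{equation}
Both thresholds are positive exactly when $b<1$. For $\tau=0$ and $0<b<1$, the supremum is attained at $t/(1+t)=b^{1/3}$. For $\tau=1$ and $b=0$, it is attained at $t=2$. Thus
\[
a_0(b)=(1-b^{1/3})_+^3,\qquad a_1(0)=1/27,
\]
and \eqref{eq:curve} says that $a\ge a_0(b)$.

\section{Convexity of the Relaxed Likelihood}\label{sec:convex}

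\subsection{Underlying convexity}
Let $(e,d)\in\R^p\times\R^q$ be a direction, and set $D=\Diag(d)$ and $K_i=Z_i^T\Omega_i^{-1}Z_i$. The second derivative of $\LL$ in this direction is
\begin{equation}\label{eq:hess}
\sum_{i=1}^m\left(f_i-\tfrac12\tr(DK_iDK_i)\right),\qquad
f_i=\left\|\Omega_i^{-1/2}\left(X_ie+Z_iDZ_i^T\Omega_i^{-1}r_i\right)\right\|^2.
\end{equation}
In \cite{ABSZ} the trace term is bounded by a constant. We retain its dependence on $\gamma$.

\begin{lemma}[A Separable Concave Part]\label{lem:sep}
The function $\LL(x)-\frac m2\sum_j\ln(1+s\gamma_j)$ is convex on $\R^p\times\R^q_+$.
\end{lemma}
\begin{proof}
We have $K_i=(I+A_i\Gamma)^{-1}A_i$. If $A_i$ is invertible, then
\[
0\preceq K_i=(A_i^{-1}+\Gamma)^{-1}\preceq(s^{-1}I+\Gamma)^{-1}=:\Theta.
\]
The inequality $K_i\preceq\Theta$ extends to singular $A_i$ by continuity. By the Schur product theorem, $\Theta\circ\Theta-K_i\circ K_i=(\Theta-K_i)\circ(\Theta+K_i)\succeq0$. Hence
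\[
\tr(DK_iDK_i)=d^T(K_i\circ K_i)d\le\sum_j\frac{s^2d_j^2}{(1+s\gamma_j)^2}.
\]
The result follows from \eqref{eq:hess} and $f_i\ge0$.
\end{proof}

Expanding the square in \eqref{eq:u}, we obtain
\begin{equation}\label{eq:split}
\Lemu(x,w)=C_w(x)+\frac m2\sum_{j=1}^qh_0(s\gamma_j),\qquad\text{with $C_w$ convex}.
\end{equation}

\begin{theorem}[Smoothness of $\uemu$]\label{thm:smooth}
Let $\eta_*=a_0(b)\bar\eta$.
\begin{enumerate}
\item The function $\LL+\phi_\mu+\frac{\eta_*}2\|\cdot\|^2$ is convex.
\item If $\eta>\eta_*$, then \eqref{eq:u} has a unique minimizer $\mathcal S(w)$, and $\nabla\uemu(w)=\eta(w-\mathcal S(w))$ is globally Lipschitz with constant $\eta\max\{1,\eta_*/(\eta-\eta_*)\}$.
\item If $\eta<\eta_*$, then $\uemu$ is not differentiable for some instance with $q=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (1) is \eqref{eq:split} with $a=a_0(b)$, for which $h_0$ is convex.

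For (2), the function $F=\LL+\phi_\mu+\frac\eta2\|\cdot\|^2$ is closed and $(\eta-\eta_*)$-strongly convex, and $\uemu(w)=\frac\eta2\|w\|^2-F^*(\eta w)$. The conjugate $F^*$ is convex with a $(\eta-\eta_*)^{-1}$-Lipschitz gradient \cite[Proposition 12.60]{RW}, and $\mathcal S(w)=\nabla F^*(\eta w)$. So the curvature of $\uemu$ lies between $-\eta\eta_*/(\eta-\eta_*)$ and $\eta$.

For (3), take $X_i=0$, $Y_i=0$ and $Z_i=\Lambda_i=1$. Up to a constant, $\uemu(w)=\frac m2\left(\frac a2\tilde\gamma^2-h_0^*(a\tilde\gamma)\right)$. Since $h_0$ is not convex, $\conv h_0$ has an affine piece, and $h_0^*$ has a kink at its slope.
\end{proof}

Part (2) verifies the smoothness Assumption (B) of \cite[Section 4]{ABSZ} on the whole space and for all $\eta>\eta_*$. Hence the standard convergence theorem for PGD \cite[Theorem 10.15]{Beck} applies whenever $R$ is closed, proper and convex and \eqref{eq:outer} has a solution.

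\subsection{Approximation of $\uemu$}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $\epsilon>0$. In time polynomial in the input size and $\log(1/\epsilon)$, one can enclose $\uemu(w)$ within $\frac{mq}2g_0+\epsilon$, and find a point $x$ for which $\Lemu(x,w)$ exceeds $\uemu(w)$ by at most this amount. In particular, the error is at most $\epsilon$ when \eqref{eq:curve} holds.
\end{theorem}
\begin{proof}
Replace $h_0$ by $\conv h_0$ in \eqref{eq:split}. The resulting function $\widehat F$ is convex, and
\[
\widehat F\le\Lemu(\cdot,w)\le\widehat F+\tfrac{mq}2g_0.
\]
It therefore suffices to minimize $\widehat F$ to high accuracy.

Since $h_0'''$ changes sign at most once, the set $\{h_0''<0\}$ is an interval. Hence $\conv h_0$ is obtained by replacing at most one arc of $h_0$ by a chord. The slope $\ell$ of this chord equalizes the two local minima of $h_0(t)-\ell t$, whose difference is strictly monotone in $\ell$. The chord can thus be computed by bisection, and $\widehat F$ can be evaluated to any accuracy in polynomial time.

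Let $n$ be the input size. Comparing with the value at $x=(0,\mathbf 1)$, and using the lower bounds following \eqref{eq:u}, shows that a minimizer of $\widehat F$ has norm at most $2^{\mathrm{poly}(n)}$. On this ball $\|\nabla C_w\|\le2^{\mathrm{poly}(n)}$. If $b>0$, then $(\conv h_0)'(t)\sim-b/t$ as $t\downarrow0$, so the minimizer also satisfies $\gamma_j\ge2^{-\mathrm{poly}(n)}$. On the resulting box $\widehat F$ is $2^{\mathrm{poly}(n)}$-Lipschitz, and the ellipsoid method \cite[Chapter 4]{GLS} minimizes it in the stated time.
\end{proof}

\section{The Complexity of $\uemu$}\label{sec:hard}

We now show that the constant in Theorem \ref{thm:upper} is optimal. When $Z_i=\Lambda_i=I_q$, the variances can be eliminated one at a time, leaving a regression problem in $\beta$. The main point is that this elimination loses none of the nonconvexity of $h_\tau$.

\subsection{Eliminating the variances}
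For $z\ge0$ and $r\in\R$, define
\[
\Psi(z)=\min_t\left\{\frac z{1+t}+h_0(t)\right\},\qquad
\psi_\tau(r)=\Psi(r^2+\tau)=\min_t\left\{\frac{r^2}{1+t}+h_\tau(t)\right\}.
\]

\begin{lemma}[Nonconvexity Is Preserved]\label{lem:psi}
The function $\Psi$ is nondecreasing and $1$-Lipschitz. For $\tau\in\{0,1\}$ we have $\rho(\psi_\tau)\ge g_\tau$, and there are $c_1,c_2,c_3>0$ such that $\psi=\psi_\tau$ satisfies
\begin{equation}\label{eq:growth}
c_1|r|^{4/3}-c_3\le\psi(r)\le c_2|r|^{4/3}+c_3\qquad\forall\,r\in\R.
\end{equation}
\end{lemma}
\begin{proof}
The function $\Psi$ is a minimum of affine functions with slopes in $(0,1]$, which gives the first statement. For the upper bound in \eqref{eq:growth}, take $t=1+|r|^{2/3}$. For the lower bound, note that $h_0(t)-\frac a4(1+t)^2$ is bounded below and that $\min_{v>0}(r^2/v+av^2/4)$ is a positive multiple of $|r|^{4/3}$.

Consider a chord of $h_\tau$ over $[t_-,t_+]$, with slope $\ell$, above which the graph reaches a maximal height $g>0$. This height is attained at an interior point $t_*=\nu t_++(1-\nu)t_-$, where $h_\tau'(t_*)=\ell$ and $h_\tau''(t_*)\le0$. The function
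\[
t\,h_\tau'(t)=\left(\frac t{1+t}\right)^{1+\tau}+at^2-b
\]
has a positive derivative for $t>0$. Therefore $\ell>-t_*h_\tau''(t_*)\ge0$.

Set $r_\pm=\sqrt\ell\,(1+t_\pm)$ and $r_*=\sqrt\ell\,(1+t_*)$, so that $r_*=\nu r_++(1-\nu)r_-$. The derivative of $r_*^2/(1+t)+h_\tau(t)$ vanishes at $t_*$. After multiplication by $1+t$, this derivative equals
\[
1-b-\frac bt+at(1+t)-\frac{r_*^2+\tau}{1+t},
\]
which is strictly increasing. Hence $t_*$ is the global minimizer, and
\[
\psi_\tau(r_*)=\ell(1+t_*)+h_\tau(t_*),\qquad\psi_\tau(r_\pm)\le\ell(1+t_\pm)+h_\tau(t_\pm).
\]
The affine terms cancel, giving $\psi_\tau(r_*)-\nu\psi_\tau(r_+)-(1-\nu)\psi_\tau(r_-)\ge g$. Now take the supremum over chords.
\end{proof}

\subsection{The lower bound}
The following lemma is proved in Appendix \ref{adx:gap}.

\begin{lemma}[A Gap for Regression]\label{lem:gap}
Let $\psi:\R\to\R$ be continuous and satisfy \eqref{eq:growth}, and let $0<g<\rho(\psi)$. For rational $X\in\R^{q\times p}$ and $y\in\R^q$, set $J(\beta)=\frac1q\sum_j\psi((y-X\beta)_j)$. There is a constant $\alpha$ for which it is NP-hard to distinguish between the following cases.
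\begin{itemize}
\item[] \textup{(Yes)} $J(\beta)\le\alpha$ for some $\beta$ with $\|\beta\|\le1$.
\item[] \textup{(No)} $J(\beta)\ge\alpha+g$ for all $\beta$.
\end{itemize}
\end{lemma}

Repeating all rows does not change $J$, so we may assume that $q$ exceeds any given constant.

\begin{theorem}[Lower Bound]\label{thm:lower}
Fix $m\ge1$, $a^{1/3}+b^{1/3}<1$ and $0<g<g_0$. Each of the following tasks is NP-hard, even when $w=0$ and $Z_i=\Lambda_i=I_q$ for all $i$.
\begin{enumerate}
\item Enclose $\uemu(w)$ within $\frac{mq}2g$.
\item Find $x$ with $\Lemu(x,w)\le\uemu(w)+\frac{mq}2g$.
\item Find $\gamma$ with $\|\gamma-\hat\gamma\|_\infty\le\delta$ for some minimizer $(\hat\beta,\hat\gamma)$ in \eqref{eq:u}, where $\delta>0$ is a constant depending only on $a$ and $b$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $g'\in(g,g_0)$ and apply Lemma \ref{lem:gap} to $\psi_0$ and $g'$, as Lemma \ref{lem:psi} permits. Give every group the design $X_i=X$ and the response $Y_i=y$. Then $\eta=am/2$. With the convention $0\ln0=0$,
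\begin{equation}\label{eq:normal}
\frac2{mq}\bigl(\Lemu(x,0)-q\mu\ln\mu\bigr)=\frac1q\sum_j\left(\frac{(y-X\beta)_j^2}{1+\gamma_j}+h_0(\gamma_j)\right)+\frac a{2q}\|\beta\|^2.
\end{equation}
The minimum of \eqref{eq:normal} is
\[
U=\min_\beta\left\{J(\beta)+\frac a{2q}\|\beta\|^2\right\}.
\]
In the Yes case $U\le\alpha+a/(2q)$, and in the No case $U\ge\alpha+g'$. For large $q$, the difference between these bounds exceeds $g$ by a fixed margin. This proves (1) and (2).

For (3), take $g=g_0/2$ above and set $\gamma'=\gamma+\delta\mathbf 1$, so that $\hat\gamma\le\gamma'\le\hat\gamma+2\delta\mathbf 1$. In the Yes case $\frac1q\sum_jh_0(\hat\gamma_j)\le\alpha+a/2$, and hence $\frac1q\sum_j\hat\gamma_j\le C$ for a constant $C$. Replacing $\hat\gamma$ by $\gamma'$ does not increase the residual terms in \eqref{eq:normal}. Since $h_0'(t)\le1+at$, it increases the whole expression by at most $2\delta(1+aC+2a\delta)$, which is less than $g$ for small $\delta$.

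Minimizing \eqref{eq:normal} over $\beta$ at $\gamma'$ is a ridge regression problem. Its value is at most $U+g$ in the Yes case and at least $U$ in the No case, so it distinguishes the two.
\end{proof}

Part (3) shows that the minimizer needed for an MSR3 step from the origin is itself hard to approximate. The unavoidable error also grows without bound as the coupling weakens. For $b=0$, take the chord of $h_0$ over $[0,T]$ with $T=a^{-1/2}$, and evaluate the height at $T/\ln T$. This gives $g_0\ge(\frac12-o(1))\ln(1/a)$ as $a\downarrow0$.

\section{Responses Drawn from the Model}\label{sec:sampled}

In this section the designs are fixed and arbitrary, and the responses are drawn from \eqref{eq:model} with true parameters $(\beta^*,\gamma^*)$. An algorithm may request as many digits of the responses as its running time allows. We show that the threshold moves from $a_0(b)$ to $a_1(b)$.

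\subsection{Convexity above the threshold}
The improvement comes from the terms $f_i$ in \eqref{eq:hess}, which were discarded in Lemma \ref{lem:sep}. Multiplying the data of group $i$ by $\Lambda_i^{-1/2}$ changes $\LL$ by a constant, so we may assume that $\Lambda_i=I$ and $\|Z_i\|^2\le s$. Conditionally on the random effects,
\begin{equation}\label{eq:B}
f_i=\|c_i+B_i\varepsilon_i\|^2,\qquad B_i=\Omega_i^{-1/2}Z_iDZ_i^T\Omega_i^{-1},\qquad\|B_i\|_F\le s\|d\|,
\end{equation}
where $c_i$ depends on $(\beta,\gamma,e,d)$ but not on the errors.

\begin{lemma}[Curvature Supplied by the Errors]\label{lem:pop}
For all $\gamma\in\R^q_{++}$ and $d\in\R^q$,
\[
2\|B_i\|_F^2-\tr(DK_iDK_i)\ge-a_1(b)s^2\|d\|^2-b\sum_jd_j^2/\gamma_j^2.
\]
\end{lemma}
\begin{proof}
We drop the index $i$. Set
\[
W=\Gamma^{1/2}A\Gamma^{1/2},\qquad P=\Gamma^{1/2}K\Gamma^{1/2}=W(I+W)^{-1},\qquad E=\Gamma^{-1}D.
\]
Since $Z^T\Omega^{-2}Z=K-K\Gamma K$, the left-hand side equals $\tr(EPEP)-2\tr(EPEP^2)$. Work in an orthonormal eigenbasis of $W$, with eigenvalues $\omega_k\ge0$. The left-hand side is then $-\sum_{k,l}E_{kl}^2Q_{kl}$, where
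\[
Q_{kl}=\frac{\omega_k\omega_l(\omega_k\omega_l-1)}{(1+\omega_k)^2(1+\omega_l)^2}.
\]
With $t=\sqrt{\omega_k\omega_l}$ we have $(1+\omega_k)(1+\omega_l)\ge(1+t)^2$. Hence, by \eqref{eq:atau},
\[
Q_{kl}\le\frac{t^2(t-1)_+}{(1+t)^3}\le a_1(b)\,\omega_k\omega_l+b.
\]
Finally, $\sum_{k,l}E_{kl}^2\omega_k\omega_l=\tr(DADA)\le s^2\|d\|^2$ and $\sum_{k,l}E_{kl}^2=\sum_jd_j^2/\gamma_j^2$.
\end{proof}

The next lemma passes from expectations to the sample. Its proof is in Appendix \ref{adx:uniform}.

\begin{lemma}[A Uniform Lower Bound]\label{lem:uniform}
Let $m\ge(p+q)^2$ be sufficiently large. There is a random variable $\Delta\ge0$ with $\E\Delta\le Cm^{3/4}\sqrt{\ln m}$, for an absolute constant $C$, such that
\[
\sum_if_i\ge\sum_i\|B_i\|_F^2-s^2\sqrt{3m\Delta}\,\|d\|^2
\]
simultaneously for all $\beta$, $e$, $d$ and $\gamma\in\R^q_{++}$.
\end{lemma}

\begin{theorem}[Convexity for Sampled Responses]\label{thm:sampled upper}
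Fix $a>a_1(b)$, set $\eta_*=\frac12(a+a_1(b))\bar\eta$, and suppose that $m\ge(p+q)^2$. With probability tending to one as $m\to\infty$, uniformly over the designs and true parameters, parts \textup{(1)} and \textup{(2)} of Theorem \ref{thm:smooth} hold with this $\eta_*$. On this event \eqref{eq:u} is strongly convex for every $w$, and $\uemu(w)$ can be computed to any accuracy in polynomial time.
\end{theorem}
\begin{proof}
The second derivative of $\phi_\mu$ in the direction $d$ is $\frac{mb}2\sum_jd_j^2/\gamma_j^2$. By \eqref{eq:hess} and Lemmas \ref{lem:pop} and \ref{lem:uniform}, the second derivative of $\LL+\phi_\mu$ at every interior point is at least
\[
-\bar\eta\left(a_1(b)+2\sqrt{3\Delta/m}\right)\|d\|^2.
\]
By Markov's inequality, $\Delta/m\to0$ in probability. This proves part (1), from which part (2) follows as before. The ellipsoid argument of Theorem \ref{thm:upper} now applies to $\Lemu(\cdot,w)$ itself.
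\end{proof}

\subsection{Hardness below the threshold}

\begin{theorem}[Hardness for Sampled Responses]\label{thm:sampled lower}
Fix $a<a_1(b)$, $0<g<g_1$ and an integer $k\ge2$. Suppose that, for all rational designs and true parameters with $m=(p+q)^k$, a randomized polynomial-time algorithm encloses $\uemu(0)$ within $\frac{mq}2g$ with probability at least $2/3$ over its coins and the responses. Then $\mathrm{NP}\subseteq\mathrm{BPP}$. This remains true if $Z_i=\Lambda_i=I_q$, $\gamma^*=0$, and the algorithm is given $\beta^*$.
\end{theorem}
\begin{proof}
Choose $g'\in(g,g_1)$, and let $(X,y)$ be an instance of Lemma \ref{lem:gap} for $\psi_1$ and $g'$. With $M=q^2(1+\|y\|_\infty)$, set
\[
X_i=[\,X,\ y/M\,],\qquad\beta^*=(0,M),\qquad\gamma^*=0,
\]
and let $p$ count the columns of $X_i$. Then $Y_i=y+\varepsilon_i$. Polynomially many digits of these responses can be sampled in polynomial time, with negligible error in total variation.

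Let $\bar\varepsilon_j$ and $v_j$ be the empirical mean and variance of $\varepsilon_{1j},\dots,\varepsilon_{mj}$. Since $m\ge q^2$, Chebyshev's inequality and a union bound show that, with probability $1-o(1)$ as $q\to\infty$,
\[
\max_j\left(|\bar\varepsilon_j|+|v_j-1|\right)=o(1).
\]
We work on this event. Write the fixed effects as $(\beta,\beta_0)$, and set $r=y-X\beta$ and $\tilde r=r+\bar\varepsilon-\beta_0y/M$. Eliminating $\gamma$ as in \eqref{eq:normal} gives
\begin{equation}\label{eq:U}
U:=\frac2{mq}\bigl(\uemu(0)-q\mu\ln\mu\bigr)=\min_{\beta,\beta_0}\left\{\frac1q\sum_j\Psi(\tilde r_j^2+v_j)+\frac a{2q}(\|\beta\|^2+\beta_0^2)\right\}.
\end{equation}
If $|\beta_0|=O(\sqrt q)$, then $\|\tilde r-r\|_\infty=o(1)$. Since $\Psi$ is $1$-Lipschitz, it follows that
\begin{equation}\label{eq:pert}
|\Psi(\tilde r_j^2+v_j)-\psi_1(r_j)|\le o(1)\bigl(1+\min\{|r_j|,|\tilde r_j|\}\bigr)\quad\text{uniformly in $j$}.
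\end{equation}

In the Yes case, use $\beta_0=0$ and the vector $\beta$ from Lemma \ref{lem:gap}. By \eqref{eq:growth}, $\frac1q\sum_j|r_j|=O(1)$. So \eqref{eq:pert} gives $U\le\alpha+o(1)$.

In the No case, consider any point at which the objective in \eqref{eq:U} is at most $\alpha+g'$. Since $\Psi(\tilde r_j^2+v_j)\ge\psi_0(\tilde r_j)$, the bound \eqref{eq:growth} gives $|\beta_0|=O(\sqrt q)$ and $\frac1q\sum_j|\tilde r_j|=O(1)$. By \eqref{eq:pert}, the objective at this point is at least $J(\beta)-o(1)$. Hence $U\ge\alpha+g'-o(1)$.

For large $q$, the algorithm therefore distinguishes the two cases with probability at least $3/5$.
\end{proof}

\section{The Relaxed Variable Selection Problem}\label{sec:outer}

A large coupling makes $\uemu$ easy to evaluate, but it does not make \eqref{eq:outer} easy to solve. For the $\ell_1$ regularizer, the threshold for \eqref{eq:outer} depends on the barrier alone.

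\begin{theorem}[The Barrier Threshold]\label{thm:outer}
If $\mu\ge m/2$, then \eqref{eq:outer} is convex for every $\eta>0$ and every convex $R$. Conversely, fix $m\ge1$, $a>0$, $b<1$, a rational $\lambda>0$ and an integer $k\ge1$. For $R=\lambda\|\cdot\|_1$, it is NP-hard to enclose the optimal value of \eqref{eq:outer} within $q^k$.
\end{theorem}
\begin{proof}
If $b\ge1$, then $a_0(b)=0$ and $\LL+\phi_\mu$ is convex. Hence so is $\uemu$.

Let $b<1$. Use $m$ identical groups with design $X$, response $y$ and $Z_i=\Lambda_i=I_q$. Subtract $q\mu\ln\mu$ from the objective, multiply by $2/m$, and define $c>0$ by $c^2/4=2\lambda/m$. Minimizing over $w$ leaves a penalty on $\beta$ lying between $0$ and $c^2\|\beta\|_1/4$. It also leaves a penalty $H(\gamma_j)=c^2\gamma_j/4+O(1)$ on each variance. Minimizing over $\gamma$ then leaves the loss $\sum_j\chi((y-X\beta)_j)$, where
\[
\chi(r)=\inf_t\left\{\frac{r^2}{1+t}+\ln(1+t)-b\ln t+H(t)\right\}.
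\]
We claim that
\begin{equation}\label{eq:chi}
\chi(r)=c|r|+(1-b)\ln(1+|r|)+O(1).
\end{equation}
For the upper bound, take $t=1+2|r|/c$. For the lower bound, put $v=1+t\ge1$. The expression in braces is at least $r^2/v+c^2v/4+(1-b)\ln v-O(1)$. If $v\ge|r|/(2c)$, use $r^2/v+c^2v/4\ge c|r|$ and $1+|r|\le(1+2c)v$. Otherwise, use $r^2/v\ge2c|r|$.

Let $\HH\subset\R^N$ be defined by equations $z_i+z_j+z_l=1$, each involving three distinct variables. Deciding whether $\HH$ meets $\{0,1\}^N$ is the NP-complete positive one-in-three satisfiability problem \cite[LO4]{GJ}. Parametrize $\HH$ by $z=\frac13\mathbf 1+NP\beta$, where $P$ is the orthogonal projector onto its direction space. Every binary point of $\HH$ is obtained from some $\beta$ with $\|\beta\|_1\le1$. Set $q=2N$ and $M=2^{q^{k+1}}$, and choose $(X,y)$ so that the residuals are $Mz_j$ and $M(1-z_j)$.

By \eqref{eq:chi}, each pair of residuals costs at least $cM+(1-b)\ln M-O(1)$, with equality up to $O(1)$ when $z_j\in\{0,1\}$. The pair costs a further $(1-b)\ln M-O(1)$ if $z_j$ is at distance at least $1/4$ from $\{0,1\}$. If $\HH$ has no binary point, then every $z\in\HH$ has such a coordinate, since otherwise rounding $z$ would give one. The optimal values in the two cases are therefore separated by $(1-b)\ln M-O(q)$, which exceeds $3q^k$ for large $q$.
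\end{proof}

\section{Discussion}\label{sec:disc}

MSR3 holds $\eta$ fixed and drives $\mu$ to zero. If $\eta<\bar\eta$, it leaves the region \eqref{eq:curve} when $\mu$ falls below
\[
\frac m2\left(1-(\eta/\bar\eta)^{1/3}\right)^3.
\]
Beyond this point, no modification of the Hessian yields a polynomial-time solver for all instances of \eqref{eq:u}, unless $\mathrm P=\mathrm{NP}$. Drawing the responses from the model, with polynomially many groups, lowers the limiting requirement on $\eta$ from $\bar\eta$ to $\bar\eta/27$ and no further, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The lower bounds use specially constructed fixed-effects designs in which both $p$ and $q$ grow. They do not assert that the test problems of \cite{ABSZ,Practice} are hard, and they do not concern the computation of stationary points. For sampled responses we have not settled the boundary case $a=a_1(b)$, and we do not know whether $g_1$ is the optimal constant in Theorem \ref{thm:sampled lower}.

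\appendix

\section{The Gap for Regression (Lemma \ref{lem:gap})}\label{adx:gap}

An instance of Smooth Label Cover consists of a regular graph $(V,\mathcal E)$ and, for each edge $e=vv'$, two maps $\pi_{ev},\pi_{ev'}:[N]\to[N']$. A labeling $l:V\to[N]$ satisfies $e$ if $\pi_{ev}(l(v))=\pi_{ev'}(l(v'))$. We use the following result of \cite{GRSW}, as stated in \cite[Theorem 2.1]{BRS}.

\begin{theorem}[Smooth Label Cover]\label{thm:slc}
For all $\zeta,\xi>0$ there are integers $N$ and $N'$, and an integer $n_0$ depending only on $\zeta$, with the following property. It is NP-hard to distinguish instances in which some labeling satisfies every edge from those in which every labeling satisfies less than a fraction $\zeta$ of the edges. Moreover, the instances may be assumed to satisfy these conditions.
\begin{enumerate}
\item For every vertex $v$ and labels $l\ne l'$, at most a fraction $\xi$ of the edges $e$ at $v$ have $\pi_{ev}(l)=\pi_{ev}(l')$.
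\item Every fiber of every map $\pi_{ev}$ has at most $n_0$ elements.
\item Every set of $\sigma|V|$ vertices spans at least $\sigma^2|\mathcal E|/2$ edges.
\end{enumerate}
\end{theorem}

\subsection*{The cost at one vertex}
Adding a constant to $\psi$, we may assume that $\psi\ge0$. By continuity, there are rationals $r_-,r_+$ and $\nu\in(0,1)$, and a number $\epsilon>0$, such that
\[
\psi_*\ge\alpha_0+g+4\epsilon,
\]
where $r_*=\nu r_++(1-\nu)r_-$, $\psi_*=\psi(r_*)$ and $\alpha_0=\nu\psi(r_+)+(1-\nu)\psi(r_-)$. Set $\alpha=\alpha_0+\epsilon$, and fix a rational $\kappa\in(0,1)$ with $\kappa(3c_2+c_3+\psi_*)\le\epsilon$.

Let $f\in\R^N$ have independent entries, equal to $r_+$ with probability $\nu$ and to $r_-$ otherwise. Set $M=\lceil N^{3/4}\rceil$, so that $N\le M^{4/3}\le3N$. For $z\in\R^N$ define
\[
T(z)=(1-\kappa)\,\E\psi(\langle f,z\rangle)+\frac\kappa N\sum_{l=1}^N\psi(Mz(l)).
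\]
By \eqref{eq:growth}, every coordinate vector $z$ satisfies $T(z)\le\alpha_0+\kappa(3c_2+c_3)\le\alpha$.

We claim that there are $B,\theta>0$, independent of $N$, such that
\begin{equation}\label{eq:test}
\sum_lz(l)=1\ \text{ and }\ T(z)<\psi_*-2\epsilon\quad\Longrightarrow\quad\|z\|_2\le B\ \text{ and }\ \|z\|_\infty\ge\theta.
\end{equation}
Indeed, the second term of $T$ and \eqref{eq:growth} give $\kappa(c_1\|z\|_{4/3}^{4/3}-c_3)\le\psi_*$. Hence $\|z\|_2\le\|z\|_{4/3}\le B$ for a constant $B$.

Next, $\langle f,z\rangle$ has mean $r_*$ and variance at most $(r_+-r_-)^2\|z\|_2^2$. Since $\psi$ is continuous and nonnegative, Chebyshev's inequality provides a $\delta>0$, independent of $N$, such that $\|z\|_2\le\delta$ implies $\E\psi(\langle f,z\rangle)\ge\psi_*-\epsilon$. This would give $T(z)\ge\psi_*-2\epsilon$. Therefore
\[
\delta^2<\|z\|_2^2\le\|z\|_\infty^{2/3}B^{4/3},
\]
and \eqref{eq:test} holds with $\theta=\delta^3/B^2$.

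\subsection*{The reduction}
Choose, in this order,
\[
\sigma=\frac\epsilon{\psi_*},\qquad\zeta=\frac{\sigma^2\theta^4}{64B^4},\qquad n_1=\frac{16\,n_0(\zeta)^2B^2}{\theta^2},\qquad\xi=\frac{\sigma^2}{4n_1^2},
\]
and take an instance from Theorem \ref{thm:slc}. Let $\HH$ be the affine space of all $z=(z_v)_{v\in V}$, with $z_v\in\R^N$, such that $\sum_lz_v(l)=1$ for every $v$ and
\begin{equation}\label{eq:fiber}
\sum_{l\in\pi_{ev}^{-1}(j)}z_v(l)=\sum_{l\in\pi_{ev'}^{-1}(j)}z_{v'}(l)\qquad\forall\,e=vv'\in\mathcal E,\ j\in[N'].
\end{equation}
A labeling that satisfies every edge gives a point of $\HH$ made of coordinate vectors. So if $\HH$ is empty, we may output the No instance $X=0$, $y=r_*$.

The function $T$ is an average, with rational weights, of $\psi$ applied to a constant number of rational linear forms. Repeating these forms gives a rational matrix $G$, with $q=O(|V|)$ rows, such that
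\[
\frac1q\sum_j\psi((Gz)_j)=\frac1{|V|}\sum_{v\in V}T(z_v).
\]
Let $z^0$ be the point of least norm in $\HH$, and let $P$ be the orthogonal projector onto the direction space of $\HH$. Both are rational and computable in polynomial time. Set $y=Gz^0$ and $X=-|V|GP$. Then $y-X\beta$ ranges over $G\HH$, and a point $z\in\HH$ is obtained from $\beta=z/|V|$.

If some labeling satisfies every edge, the corresponding $z$ gives $\|\beta\|\le1$ and $J(\beta)\le\alpha$. This is the Yes case.

\subsection*{Recovering a labeling}
Suppose that $J(\beta)<\alpha+g$ for some $\beta$, and let $z\in\HH$ be the corresponding point. We construct a labeling that satisfies at least a fraction $\zeta$ of the edges, following \cite[Section 3.3]{BRS}.

Since $T\ge0$ and $\alpha+g\le\psi_*-3\epsilon$, the set $V'=\{v:T(z_v)<\psi_*-2\epsilon\}$ contains at least $\sigma|V|$ vertices. By \eqref{eq:test}, for $v\in V'$ the sets
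\[
S_v=\{l:|z_v(l)|\ge\theta/2\}\subset S_v'=\{l:|z_v(l)|\ge\theta/(4n_0)\}
\]
satisfy $1\le|S_v|\le4B^2/\theta^2$ and $|S_v'|\le n_1$.

Call an edge $e=vv'$ inside $V'$ \emph{clean} if $\pi_{ev}$ is injective on $S_v'$ and $\pi_{ev'}$ is injective on $S_{v'}'$. By condition (1) of Theorem \ref{thm:slc}, injectivity at $v$ fails for at most a fraction $\xi n_1^2/2$ of the edges at $v$. Summing over $v$, at most $\xi n_1^2|\mathcal E|=\sigma^2|\mathcal E|/4$ edges inside $V'$ fail to be clean. By condition (3), at least $\sigma^2|\mathcal E|/4$ edges are clean.

Let $e=vv'$ be clean. Choose $l$ with $|z_v(l)|\ge\theta$, and set $j=\pi_{ev}(l)$. The other labels in $\pi_{ev}^{-1}(j)$ lie outside $S_v'$, so by condition (2) the left side of \eqref{eq:fiber} has absolute value at least $3\theta/4$. On the right side, the labels outside $S_{v'}'$ contribute at most $\theta/4$, and at most one label lies in $S_{v'}'$. Hence $\pi_{ev'}^{-1}(j)$ meets $S_{v'}$.

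Now label each $v\in V'$ independently and uniformly from $S_v$. Each clean edge is satisfied with probability at least $\theta^4/(16B^4)$, so the expected fraction of satisfied edges is at least $\zeta$. Consequently, instances in which every labeling satisfies less than a fraction $\zeta$ of the edges are mapped to the No case. \qed

\section{The Uniform Lower Bound (Lemma \ref{lem:uniform})}\label{adx:uniform}

The claim is trivial for $d=0$, so by homogeneity we may assume that $\|d\|=1$. Condition on the random effects, write $\vartheta=(\beta,\gamma,e,d)$, and define
\[
\Delta=\sup_{\vartheta,z}\left|\sum_{i=1}^m\Bigl(\mathbf 1\{f_i(\vartheta)>z\}-\mathbb P(f_i(\vartheta)>z)\Bigr)\right|.
\]
For measurability, the supremum is taken over rational $z$ and a countable dense set of $\vartheta$. The bound extends to all $z$ by right continuity, and the conclusion of the lemma extends to all $\vartheta$ by continuity.

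Each $\gamma_j$ multiplies a matrix of rank at most one in $\Omega_i$, so every minor of $\Omega_i$ has degree at most $q$ in $\gamma$. Thus, for fixed data, $(\det\Omega_i)^3(f_i(\vartheta)-z)$ is a polynomial of degree at most $3q+4$ in the $k=2(p+q)+1$ variables $(\vartheta,z)$. By Warren's bound in the form given in \cite{GoJe}, any $m\ge k$ such polynomials have at most
\[
N_*=\bigl(8\mathrm e(3q+4)m/k\bigr)^k
\]
sign patterns. Since $p+q\le\sqrt m$, we have $\ln N_*=O(\sqrt m\ln m)$. Symmetrization and the maximal inequality for finitely many Rademacher sums \cite{BLM} give
\[
\E\Delta\le2\sqrt{2m\ln(2N_*)}=O(m^{3/4}\sqrt{\ln m}).
\]

By Anderson's inequality \cite{And}, translating a centered Gaussian vector cannot increase the probability that it lies in a centered ball. Hence, by \eqref{eq:B}, $\mathbb P(f_i>z)\ge\mathbb P(\|B_i\varepsilon_i\|^2>z)$. For $L>0$ we have $\min\{z,L\}\ge z-z^2/(4L)$, and also $\E\|B_i\varepsilon_i\|^4\le3\|B_i\|_F^4\le3s^4$. Integrating over $z\in[0,L]$ therefore gives
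\[
\sum_if_i\ \ge\ \sum_i\E\min\{\|B_i\varepsilon_i\|^2,L\}-L\Delta\ \ge\ \sum_i\|B_i\|_F^2-\frac{3ms^4}{4L}-L\Delta.
\]
This holds for every $L>0$, and optimizing over $L$ proves the lemma. \qed

\end{document}
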